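# ANYTHING GOES: NO EFFICIENT AGGREGATION RULE GUARANTEES BAYESIAN COALITION STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated clients who share a model must settle both who shares and how their data are combined. In a Gaussian hierarchy, precision weighting is known to support a stable partition when each client's covariance directions agree about sharing, and to fail in an example where they conflict. We prove that no efficient method of aggregation removes the failure in general. Call a group's estimate efficient if its members do not unanimously prefer another. For every hedonic game with strict preferences, we construct a hierarchy with spherical heterogeneity, diagonal noise and auxiliary clients whose stable partitions correspond exactly to those of the game. The correspondence holds with arbitrarily high probability, simultaneously for all efficient rules, including nonlinear and data-dependent ones. Six clients therefore defeat every efficient rule, and deciding whether stable sharing is possible is NP-hard. With correlated noise, four clients suffice, and every partition is blocked by a pair whose members each reduce their risk by 5%. Side payments do not restore a guarantee. Precision weighting itself reproduces every strict preference profile without auxiliary clients. Finally, direction agreement is necessary for any precision-weighted sharing that is certified before the data are seen.

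## 1 INTRODUCTION

When some members of a federation would rather leave, a natural response is to change how the shared model is computed. The server might favor a dissatisfied client, protect the worst-off member, or let the members bargain after seeing their data. We ask whether some such rule always makes a stable grouping available.

Model-sharing games first posed the stability question for expected errors under particular averaging schemes (Donahue & Kleinberg, 2021a;b). The FedBHG paper poses it for posterior risks, after client summaries have been observed (Anonymous, 2027). It proves that precision weighting supports a stable partition under *direction agreement*: for each client, either all directions favor sharing or all favor staying local. It also gives three clients with conflicting directions for whom every partition is unstable with positive probability. Data-dependent common actions and the remaining covariance classes are left open.

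That example invites a repair, and Section 2 shows that changing one group's estimate makes it stable. There is also a precedent for a general repair. When coalitions divide an output, equal sharing and Nash bargaining waste nothing and always admit stable partitions (Farrell & Scotchmer, 1988; Pycia, 2012).

We prove that model sharing has no such rule. Our only requirement is *efficiency*: given its own summaries, a group does not use an estimate that all its members would trade for the same alternative. The obstruction is as general as possible. A hedonic game lets each player rank the coalitions containing it arbitrarily. Every such game with strict rankings occurs inside the Gaussian hierarchy, in a form that no efficient rule can alter. This happens although all clients have the same loss function, their targets are identically distributed, and all coordinates are independent. Clients differ only in how noisily they observe each coordinate.

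The proof builds groups that have almost nothing to bargain over. Their members have nearly equal posterior means, so all efficient estimates nearly coincide. The members nevertheless have different posterior variances, which we can prescribe. One auxiliary client for each coalition of the game determines which variances apply. Independent copies of the coordinates then transfer the construction from expected risks to realized posterior risks, uniformly over rules.

Section 3 proves this theorem. Section 4 uses correlated noise to remove the auxiliary clients and obtain a constant margin. Section 5 proves a converse to the direction-agreement theorem. Section 7 states what the results leave open.

## 2 Bayesian participation with efficient common actions

**Summaries and beliefs.** We use the general-covariance model of Anonymous (2027). There are $M$ clients and known positive-definite matrices $\Sigma,N_1,\dots,N_M$. Independently across clients,

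$$\theta_i\mid\mu\sim\mathcal N(\mu,\Sigma),\qquad Y_i\mid\theta_i\sim\mathcal N(\theta_i,N_i)\quad\text{in }\mathbb R^d. \tag{1}$$

Beliefs use a flat prior on $\mu$. Probabilities and unconditional expectations refer to sampling at an arbitrary fixed $\mu$. Put $W_i=\Sigma+N_i$, $X_i=\Sigma W_i^{-1}$ and $A_C=\sum_{i\in C}W_i^{-1}$. The precision mean of $C$ and the posterior mean of $\theta_i$ given $Y_J$, for $i\in J$, are

$$q_C=A_C^{-1}\sum_{i\in C}W_i^{-1}Y_i,\qquad m_i(J)=q_J+X_i(Y_i-q_J). \tag{2}$$

The posterior risk of an action $a\in\mathbb R^d$ is

$$R_i(a\mid J)=\mathbb E[\|a-\theta_i\|^2\mid Y_J]=\|a-m_i(J)\|^2+V_i(J).$$

We need a standard property of best linear unbiased prediction (Robinson, 1991). Write

$$\theta_i-m_i(J)=[\theta_i-\mu-X_i(Y_i-\mu)]-(I-X_i)(q_J-\mu). \tag{3}$$

The bracket is independent of all summaries, and $\operatorname{Cov}(q_J,Y_j)=A_J^{-1}$ for every $j\in J$. Hence (3) is independent of the *contrasts* of $Y_J$, meaning the linear functions of the differences $Y_j-Y_l$. Its two terms have the same joint law under sampling as under the posterior, so $V_i(J)=\mathbb E\|\theta_i-m_i(J)\|^2$.

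**Efficient actions.** An action $a$ is *efficient* for $C$ if no $a'$ has $R_i(a'\mid C)<R_i(a\mid C)$ for every $i\in C$. It is *$\gamma$-efficient* if no $a'$ lowers all these risks by more than $\gamma\operatorname{tr}\Sigma$. Minimizing a weighted sum of risks is efficient. So are minimizing the largest risk and letting one member decide. Let $\Delta(C)$ be the probability simplex on $C$.

**Lemma 2.1** (Efficient actions)**.** *The efficient actions for $C$ are*

$$a_{C,\lambda}=\sum_{j\in C}\lambda_jm_j(C),\qquad\lambda\in\Delta(C).$$

*Uniform $\lambda$ gives $q_C$. Every $\gamma$-efficient action is within $\sqrt{\gamma\operatorname{tr}\Sigma}$ of an efficient one.*

*Proof.* The action $a_{C,\lambda}$ minimizes $\sum_j\lambda_jR_j(\cdot\mid C)$, so it is efficient. If $a'$ is the projection of any $a$ onto the convex hull of the $m_j(C)$, then $\|a-m_j(C)\|^2\ge\|a'-m_j(C)\|^2+\|a-a'\|^2$ for all $j\in C$. This proves the converse and the distance bound. Finally, $\sum_{j\in C}X_j(Y_j-q_C)=0$. □

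**Information and stability.** Given the data, an *efficient selection* assigns an efficient action $a_C$ to every nonempty group. Our statements hold on a single event for all selections at once. The weights $\lambda$ may therefore depend on the covariances, on anyone's data, on the incumbent partition, or on randomization.

A *disclosure* specifies a set $J\supseteq S\cup T$ whenever a client $i\in S\cap T$ compares groups $S$ and $T$. The client compares $R_i(a_S\mid J)$ with $R_i(a_T\mid J)$. Union conditioning takes $J=S\cup T$, and all-data disclosure takes every client. A proposal $S$ *blocks* a partition $\pi$ if each $i\in S$ weakly prefers $S$ to $\pi(i)$ and some member does so strictly. A partition is *stable* if nothing blocks it.

**Why the choice of action matters.** The counterexample of Anonymous (2027) has $\Sigma=I_2$, $N_i=\operatorname{diag}(1/100,100)$ and summaries $(3,1),(4,-3),(0,4)$. Keep precision means in all proper subgroups, but let the full group use client 1's posterior mean. Client 1 now rejects every departure. Client 2's squared distance to its posterior mean is $0.98$, against $13.18$ alone and $3.95$ with client 3. Client 3's is $8.82$, against $10.89$ alone. The full group is stable under this efficient selection.

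**From expected to posterior risk.** For deterministic $\lambda\in\Delta(C)$, define

$$\rho_i(C,\lambda)=\mathbb E\|a_{C,\lambda}-\theta_i\|^2.$$

This does not depend on $\mu$, so calculations take $\mu=0$. A sum of squared distances is smallest at the centroid. Thus any random vector $a$ and nonempty set $T$ of clients satisfy

$$\sum_{i\in T}\mathbb E\|a-\theta_i\|^2\ge(|T|-1)\operatorname{tr}\Sigma. \tag{4}$$

The *$r$-fold replication* of a hierarchy replaces each covariance by $r$ diagonal copies of itself.

**Lemma 2.2** (Replication)**.** *Let $\zeta,\eta\in(0,1)$ and $r\ge16M^2\zeta^{-2}\log(4M^33^M/\eta)$. With probability at least $1-\eta$, the $r$-fold replication satisfies*

$$\left|\,r^{-1}R_i(a_{C,\lambda}\mid J)-\rho_i(C,\lambda)\right|\le\zeta\rho_i(C,\lambda)$$

*for all $i\in C\subseteq J$ and all $\lambda\in\Delta(C)$, where $\rho$ refers to one copy. The same bound holds with the realized loss $\|a_{C,\lambda}-\theta_i\|^2$ in place of $R_i$.*

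The proof is in Appendix A.

## 3 Anything goes: from one coordinate to every hedonic game

A *hedonic game* consists of players $1,\dots,n$, a list $\mathcal L$ of nonempty coalitions, and each player's strict ranking of the listed coalitions containing it. The list may contain all coalitions. A partition $\sigma$ into listed coalitions is stable if no listed $E$ is preferred to $\sigma(i)$ by every $i\in E$.

We add one client $h_E$, called a *host*, for each $E\in\mathcal L$. Let $\sigma^+$ consist of the groups $E\cup\{h_E\}$ for $E\in\sigma$, with all other hosts alone.

**Theorem 3.1** (Every game under every efficient rule)**.** *Take a hedonic game whose list contains the singletons, and let $\eta\in(0,1)$. There is a hierarchy on its players and hosts, with $\Sigma=I_d$ and diagonal $N_i$, for which the following holds with probability at least $1-\eta$. Under every efficient selection and every disclosure, the set of stable partitions is*

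$$\{\sigma^+:\sigma\text{ is stable in the hedonic game}\}.$$

*The hierarchy is computable in time polynomial in $n$, $|\mathcal L|$ and $\log(1/\eta)$.*

### 3.1 When is there nothing to bargain over?

In a coordinate with between-client variance one, call $x_j=1/(1+N_j)$ the *reliability* of client $j$. Every value in $(0,1)$ is possible. Write $x(C)=\sum_{j\in C}x_j$.

**Lemma 3.2** (Risk in one coordinate)**.** *Let $d=1$, $\Sigma=1$ and $\Gamma_{jl}=x_j\mathbf 1_{j=l}-x_jx_l/x(C)$ for $j,l\in C$. Then*

$$\rho_i(C,\lambda)=1+\frac{1-2x_i}{x(C)}+\left[\lambda^\top\Gamma\lambda-2(\Gamma\lambda)_i\right]. \tag{5}$$

*The bracket has absolute value at most $3s$, where $s=x(C)-\max_{j\in C}x_j$.*

*Proof.* We have $\operatorname{Var}q_C=1/x(C)$ and $\operatorname{Cov}(q_C,\theta_i)=x_i/x(C)$. The first two terms of (5) therefore equal $\mathbb E(q_C-\theta_i)^2$. The contrasts $\delta_j=m_j(C)-q_C=x_j(Y_j-q_C)$ have covariance matrix $\Gamma$. By (3), $\mathbb E[\delta_j(q_C-\theta_i)]=-\Gamma_{ji}$. Expanding the square of $q_C-\theta_i+\sum_j\lambda_j\delta_j$ gives (5).

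For the bound, $0\le\Gamma_{jj}\le\min\{x_j,x(C)-x_j\}\le s$, and $|\Gamma_{jl}|\le\min\{x_j,x_l\}\le s$ when $j\ne l$. □

If all reliabilities are small, the choice of $\lambda$ barely matters. Yet each member still saves twice its share $x_i/x(C)$ of the total reliability. We store preferences in these shares.

### 3.2 The host construction

This subsection allows any nonempty list. Set

$$L=|\mathcal L|,\qquad g=\frac1{2nL},\qquad B=\frac{12L}{g},\qquad K=4B+6.$$

If $E$ is player $i$'s $k$th worst listed coalition, put $p_i(E)=kg$. For players outside $E$, put $p_i(E)=0$. These numbers sum to at most $1/2$. Give the remainder to the host: $p_{h_E}(E)=1-\sum_{i\in E}p_i(E)\ge1/2$.

Take $\Sigma=I_{K+L}$, with $K$ separating coordinates and one coordinate for each listed coalition. Table 1 gives the reliabilities. In the actual hierarchy, entries $0$ and $1$ are replaced by $\omega$ and $1-\omega$ for a small $\omega>0$.

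Table 1: Reliabilities in the host construction.

| Coordinate | Player $i$ | Host $h_E$ | Any other host |
|---|---|---|---|
| Each separating coordinate | $0$ | $1$ | $1$ |
| Coordinate $E$ | $p_i(E)/B$ | $p_{h_E}(E)/B$ | $1$ |

Each host dominates every coordinate except its own. In a group hosted by $h_E$, only the shares stored in coordinate $E$ distinguish the players.

Call a group with exactly one host $h_E$ *complete* if it contains $E$, and *incomplete* otherwise. Let $b_j=2K+2L-1$ for players and $b_j=1$ for hosts. Define the *cost* $c_j=\rho_j(C,\lambda)-b_j-B$. Subtracting these constants changes no comparison.

**Lemma 3.3** (Four kinds of group)**.** *For some $\omega$ with $1/\omega$ polynomial in $n$ and $L$, the following hold for every $C$ and $\lambda\in\Delta(C)$.*

- *(a) If $C$ is complete with host $h_E$, every member has $|c_j+2p_j(E)|\le g/3$.*
- *(b) If $C$ is incomplete, every member has $1\le c_j\le B+1$.*
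- *(c) If $C$ has two or more hosts, some host has $c_j\ge B+2$.*
- *(d) If $C$ has no host, every member has $c_j\ge B+2$.*

*Proof.* Risks add over coordinates. Let $C$ have the single host $h_E$, and first evaluate (5) at $\omega=0$.

In a separating coordinate, $x(C)=1$ and $s=0$. The host's risk is $0$ and each player's is $2$.

In a coordinate $E'\ne E$, we have $x(C)=1+s$ with $s\le1/(2B)$. A player has $x_i\le s$, so $(1-2x_i)/(1+s)\in[1-3s,1]$ and its risk is within $6s$ of $2$. The host's risk is within $4s$ of $0$. Both errors are at most $3/B$.

In coordinate $E$, put $P=\sum_{j\in C}p_j(E)\in[1/2,1]$. Then $x(C)=P/B$ and $s\le1/(2B)$. Member $j$'s risk is within $3/B$ of $1+B/P-2p_j(E)/P$. Summing over coordinates gives

$$\left|c_j-B\Big(\frac1P-1\Big)+\frac{2p_j(E)}P\right|\le\frac{3L}B=\frac g4. \tag{6}$$

For a complete group, $P=1$. For an incomplete group, $1/2\le P\le1-g$ and $p_j(E)\le P$, so

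$$9<Bg-2-g/4\le c_j\le B+g/4.$$

Every coordinate of a hosted group has $x(C)\ge1/(2B)$. On that region, (5) is Lipschitz in the reliabilities, uniformly in $\lambda$, with a constant polynomial in $n$ and $L$. An inverse-polynomial $\omega$ therefore changes each total risk by at most $g/12$. This proves (a) and (b).

For (c), apply (4) to two hosts. One has risk at least $K/2=2B+3$, and hence cost at least $B+2$. For (d), a single separating coordinate contributes at least $(1-2\omega)/(n\omega)-3n\omega$. This exceeds $b_j+2B+2$ for an inverse-polynomial $\omega$. □

Each bound in Lemma 3.3 compares $\rho_j$ with a positive threshold no larger than $\Lambda=2K+2L+2B+1$. Replicate the hierarchy using Lemma 2.2 with $\zeta=g/(6\Lambda)$. On the resulting event, all four statements hold for the *posterior costs* $r^{-1}R_j(a_C\mid J)-b_j-B$, with each threshold relaxed by $g/6$. They hold for all efficient $a_C$ and all $J\supseteq C$.

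In particular, the error in (a) is at most $g/2$, while distinct values of a player's $2p_i(\cdot)$ differ by at least $2g$. Since $g\le1/2$, the cost ranges in (a), (b) and (c)–(d) also remain strictly ordered. The rest of this section works on this event.

*Proof of Theorem 3.1.* Fix an efficient selection and a disclosure, and let $\pi$ be stable.

No group of $\pi$ has two hosts. Otherwise the host identified in (c) would gain by leaving alone, since a lone host is an incomplete group.

Next, every player $i$ lies in a complete group whose host $h_E$ has $i\in E$. Suppose not. By (a), (b) and (d), its posterior cost is at least $-g/2$. The complete group $\{i,h_{\{i\}}\}$ offers it at most $-2g+g/2$. The host $h_{\{i\}}$ is currently apart from $i$, so its group is incomplete and it also gains. This contradicts stability.

Thus every group of $\pi$ is a lone host or has the form $E\cup\{h_E\}$. That is, $\pi=\sigma^+$ for a partition $\sigma$ into listed coalitions.

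Now take any such $\sigma^+$ and a proposal $S\notin\sigma^+$.

- If $S$ has no host or several hosts, some member strictly loses by (c) or (d).
- If $S$ is incomplete and contains a player, that player strictly loses.
- If $S$ is a lone host, that host is leaving a complete group and strictly loses.
- If $S$ is complete with host $h_E$ and contains a player outside $E$, that player has $p_i(E)=0$ and strictly loses.

The remaining proposals are $S=E\cup\{h_E\}$ with $E\notin\sigma$. The host strictly gains. By (a), player $i\in E$ strictly gains if it prefers $E$ to $\sigma(i)$, and strictly loses otherwise. Hence $S$ blocks $\sigma^+$ exactly when $E$ blocks $\sigma$.

All reliabilities are rationals of polynomial size, and $d=r(K+L)$ is polynomial. □

Every comparison used in the proof is strict. The theorem is therefore unchanged if blocking requires all members to gain strictly. By Lemma 2.2, it also holds if clients compare their realized losses.

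### 3.3 No efficient rule is always stable

**Corollary 3.4** (Six clients defeat every efficient rule)**.** *For every $\eta\in(0,1)$, there is a six-client hierarchy with $\Sigma=I_d$ and diagonal noise in which, with probability at least $1-\eta$, no efficient selection admits a stable partition under any disclosure.*

*Proof.* Use Section 3.2 with three players and $\mathcal L=\{12,23,31\}$. Player $i$ prefers $\{i,i+1\}$ to $\{i-1,i\}$, with indices modulo three. Any two listed pairs intersect, so a partition has at most one complete group. Table 2 covers all partitions. □

Table 2: A strictly blocking proposal for every partition.

| Partition | Proposal | Why every member gains |
|---|---|---|
| Two hosts share a group | One of that group's hosts, alone | It moves from (c) to (b). |
| Hosts apart, no complete group | $\{1,2,h_{12}\}$ | All move from (b) or (d) to (a). |
| Hosts apart, group of $h_{i-1,i}$ complete | $\{i,i+1,h_{i,i+1}\}$ | Player $i$ gets a larger share. Player $i+1$ had share zero or was in (b) or (d). The host was in (b). |

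**Corollary 3.5** (Hardness of classification)**.** *Given diagonal rational noise covariances and $\Sigma=I_d$, it is NP-hard to distinguish the following cases.*

1. *Some fixed partition is, with probability at least $0.99$, stable under every efficient selection.*
2. *With probability at least $0.99$, no efficient selection admits a stable partition.*

*Proof.* Suppose $3k$ people each strictly rank all pairs of the others. It is NP-complete to decide whether they can be split into triples so that no other triple is preferred by all its members (Ng & Hirschberg, 1991). List all triples and singletons, with singletons ranked last. A listed partition containing a singleton contains at least three, and those three block. The stable partitions are thus exactly the stable splits into triples. Apply Theorem 3.1 with $\eta=0.01$. □

## 4 Correlated noise: removing the hosts

The host construction has independent coordinates, but its blocking gains are small relative to total risk. Correlations allow a constant relative margin with fewer clients.

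### 4.1 Readings that only a group can recover

Let $t_1,\dots,t_M$ be independent standard Gaussians. A *reading* $e$ has a nonempty key set $E_e$ of clients and coefficients $\beta^e\in\mathbb R^{E_e}$ summing to one. Its value is

$$Z_e=\sum_{i\in E_e}(\beta^e_it_i+\xi_{e,i}).$$

The vectors $\xi_i=(\xi_{e,i})_e$ are centered Gaussians, possibly degenerate. They are independent of each other and of $t$. Given finitely many readings, let $\mathcal Z_C$ be the affine hull in $L^2$ of $\{Z_e:E_e\subseteq C\}$. When it is nonempty, let $z_j(C)$ be the projection of $t_j$ onto it.

**Lemma 4.1** (Masking)**.** *For any finite family of readings, there is a sequence of hierarchies on the same clients with $\operatorname{tr}\Sigma\to1$ such that, for all $i\in C$ and uniformly in $\lambda\in\Delta(C)$,*

$$\rho_i(C,\lambda)\longrightarrow\begin{cases}\mathbb E\big(\sum_j\lambda_jz_j(C)-t_i\big)^2,&\mathcal Z_C\ne\emptyset,\\ \infty,&\mathcal Z_C=\emptyset.\end{cases}$$

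Each key holder's contribution is hidden by an unknown component of the population mean. These components cancel only when all key holders take part. Appendix B gives the proof.

### 4.2 How large can the instability be?

**Theorem 4.2** (Four clients and a constant margin)**.** *For every $\eta\in(0,1)$, there is a four-client hierarchy for which the following holds with probability at least $1-\eta$. Under every $10^{-6}$-efficient selection and every disclosure, every partition is blocked by a pair whose members each lower their posterior risk by at least 5%.*

*Proof.* We use the roommates example of Gale & Shapley (1962). Each $i\in\{1,2,3\}$ ranks $i+1$ first, $i-1$ second and client 4 third, with indices modulo three. Client 4 has any strict ranking.

Create one reading for each pair $\{i,j\}$. If $i$ gives $j$ rank $k$ and $j$ gives $i$ rank $k'$, put

$$y=\frac{k'-k}{96},\qquad\beta_i=\frac12+y,\qquad\beta_j=\frac12-y,\qquad\tau=\frac{k+k'}{48}-2y^2>0.$$

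Give the reading independent noise of total variance $\tau$. The set $\mathcal Z_{\{i,j\}}$ is a single point. For every $\lambda$, client $i$'s limiting risk in the pair is

$$2\left(\tfrac12-y\right)^2+\tau=\frac{12+k}{24}. \tag{7}$$

Singleton risks tend to infinity. Fix any weights $\lambda$ for each group, and consider the limiting risks.

Suppose the partition consists of two pairs, with client 4 joined to $i$. Then $i$ and $i-1$ each improve by one rank by joining each other.

Any other partition has at most one non-singleton group. By (4), at most two members of that group have risk below $16/24$. So at least two clients have risk at least $16/24$. By (7), they do not currently form a pair, and forming one gives each at most $15/24$.

In both cases, each deviator moves from risk at least $(l+1)/24$ to risk at most $l/24$, for some $l\in\{13,14,15\}$. By Lemmas 4.1 and 2.2, these bounds hold for $R_i/\operatorname{tr}\Sigma$ up to arbitrarily small errors, for all efficient selections, with probability at least $1-\eta$.

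The function $\sqrt{R_i(a\mid J)}$ is 1-Lipschitz in $a$. By Lemma 2.1, allowing $10^{-6}$-efficient actions changes each $\sqrt{R_i/\operatorname{tr}\Sigma}$ by at most $10^{-3}$. For all three values of $l$,

$$\left(\frac{\sqrt{l/24}+10^{-3}}{\sqrt{(l+1)/24}-10^{-3}}\right)^2<0.945.\qquad\square$$

The same readings rule out compensation. Let a client's *net cost* be its posterior risk under all-data disclosure plus the payment it makes.

**Corollary 4.3** (Side payments)**.** *For every $\eta\in(0,1)$, there is a six-client hierarchy for which the following holds with probability at least $1-\eta$. For every efficient selection, partition and vector of payments summing to zero, some pair can lower its total net cost by at least $\operatorname{tr}\Sigma/25$ by operating on its own.*

*Proof.* Split the clients into two triples. Assign ranks 1 and 2 cyclically within each triple, and ranks 3, 4, 5 to outsiders. Use the readings above, for which $\tau$ remains positive.

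A partition into pairs contains a pair that crosses the triples. Its ranks sum to at least $12$, so its total limiting risk is at least $7/2$ by (7). Any other partition has a singleton or at most two groups. Its total is then at least $4$, using (4) in the second case.

The six pairs inside the triples cover each client twice. One of them therefore has total net cost at least $7/6=28/24$. On its own, that pair has total risk $27/24$. Lemmas 4.1 and 2.2 preserve the gap up to an arbitrarily small error. □

### 4.3 What can precision weighting express?

**Theorem 4.4** (Arbitrary utilities on the same clients)**.** *Let $M\ge2$, choose any utilities $u_i(C)\in[0,1]$ for $i\in C$, and let $\zeta,\eta\in(0,1)$. There is a hierarchy on these $M$ clients such that, with probability at least $1-\eta$,*

$$\left|\frac{R_i(q_C\mid J)}{\operatorname{tr}\Sigma}-\Big(1-\frac1{2M}-\frac{u_i(C)}{2M^2}\Big)\right|\le\zeta\qquad\text{for all }i\in C\subseteq J.$$

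*Proof.* Define

$$f_i(C)=\frac{1+u_i(C)/M}{2M},\qquad F(C)=\sum_{j\in C}f_j(C),\qquad x_i(C)=\frac12+\frac{|C|f_i(C)}{4-2F(C)}.$$

Both $|C|f_i(C)$ and $F(C)$ lie between $|C|/(2M)$ and $(|C|+1)/(2M)\le3/4$. Both are therefore nondecreasing under inclusion. Hence $x_i(C)\in(1/2,4/5]$ is nondecreasing, and $v_i(C)=1/x_i(C)-1$ is positive and nonincreasing.

Let $\mathcal B_1,\dots,\mathcal B_M$ be independent Brownian motions. For each coalition $E$ and each $i\in E$, create the reading

$$Z_{E,i}=t_i+\mathcal B_i(v_i(E)),$$

with key set $E$ and all its noise assigned to client $i$. For $E\subseteq C$, the increment $Z_{E,i}-Z_{C,i}$ is independent of $t$ and of $(Z_{C,j})_{j\in C}$. The projections $z_j(C)$ therefore use only the readings with key set $C$. By (3), they are the posterior means of a scalar hierarchy with reliabilities $x_i(C)$.

Their uniform average is that hierarchy's precision mean. Since $\sum_{j\in C}x_j(C)=|C|/(2-F(C))$, its risk for client $i$ is

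$$1+\frac{1-2x_i(C)}{\sum_{j\in C}x_j(C)}=1-f_i(C).$$

Lemmas 2.1, 4.1 and 2.2 complete the proof. □

For small $\zeta$, every comparison of a strict preference profile is reproduced. This transfers Nash stability, individual stability and every other notion defined by those comparisons.

## 5 The boundary: direction agreement is necessary

We return to precision means and union conditioning. Put $D_i=I-X_i-X_i^\top$, so that $W_iD_iW_i=N_i^2-\Sigma^2$. Equation (2) gives

$$R_i(Y_i\mid C)-R_i(q_C\mid C)=(q_C-Y_i)^\top D_i(q_C-Y_i). \tag{8}$$

Directions agree when every $D_i$ is positive or negative semidefinite. In that case, Anonymous (2027, Theorem 3.4) constructs from the covariances a partition that is stable almost surely. No weaker condition permits such a guarantee for a partition in which anyone shares.

**Theorem 5.1** (Converse for partitions fixed in advance)**.** *Suppose a partition chosen before the data contains a non-singleton group and is stable almost surely. Then directions agree.*

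*Proof.* Strict gains persist on an open set of data, which has positive probability. It suffices to find one data vector at which every member of some proposal gains strictly.

If $j$ belongs to a non-singleton group $U$, then $q_U-Y_j$ can take any value. By (8), $D_j\succeq0$, since otherwise $j$ would leave. Fix such a group $U$. We show that every singleton $i$ has $D_i\preceq0$. Suppose instead that $z^\top D_iz>0$ for some $z$. Write $J=U\cup\{i\}$ and $D_U=\sum_{j\in U}D_j$.

*Case 1: $D_U\ne0$.* Propose $J$, and let $v=q_J-q_U$. Then $q_J-Y_i=-W_iA_Uv$. By (8), client $i$ gains on a nonempty open set of vectors $v$. Choose one that also has $v^\top D_Uv>0$. The gain of $j\in U$ is

$$v^\top D_jv+2\langle v,X_j(Y_j-q_U)\rangle.$$

The vectors $X_j(Y_j-q_U)$ can be prescribed freely, subject to summing to zero. Choose them so that each gain equals $v^\top D_Uv/|U|$, and choose $Y_i$ to produce $v$. Every member of $J$ gains strictly.

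*Case 2: $D_U=0$.* Every $j\in U$ has $N_j^2=\Sigma^2$, so $N_j=\Sigma$ and $X_j=I/2$. Fix $j\in U$ and propose $\{i,j\}$. The matrix $A_J^{-1}W_i^{-1}$ is a product of positive-definite matrices, so it has an eigenvector $u$ with positive eigenvalue. Set $Y_i=Y_j=0$, and choose the other summaries in $U$ so that $q_U=u$. Client $j$ gains

$$\|u-q_J/2\|^2-\|q_J/2\|^2=\langle u,A_J^{-1}W_i^{-1}u\rangle>0.$$

Perturb $Y_i$ so that $q_{\{i,j\}}-Y_i$ is a small nonzero multiple of $z$. Both clients then gain strictly. □

## 6 Related work

The closest work is Anonymous (2027), which supplies the model, the posterior comparison, identity (8) and the idea of conflicting directions. Its counterexample concerns one rule and an event of positive probability. Corollary 3.4 concerns all efficient rules and an event of probability arbitrarily close to one. Donahue & Kleinberg (2021a;b) analyze expected errors under specified averaging schemes, including personalized schemes outside our common-action setting. Hasan (2026) obtains Nash and individual stability by designing transfers. Chaudhury et al. (2022) prove core guarantees for a single predictor, with deviation utilities scaled by coalition size. Those guarantees use different deviation tests and are compatible with ours.

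Pycia (2012) and Gallo & Inarra (2018) characterize the division rules that guarantee stable coalitions. Their coalitions divide an output, so the rule can align the members' preferences. Lemma 3.2 shows why this fails for estimation: efficiency can essentially fix the division of risk.

Hedonic stability is developed by Bogomolnaia & Jackson (2002). Representation theorems of the present kind go back to McGarvey (1953) for majority relations and Debreu (1974) for excess demand. Hosts resemble firms in matching with preferences over colleagues (Dutta & Massó, 1997). The masks in Lemma 4.1 adapt additive secret sharing (Benaloh & Leichter, 1988), which also underlies secure aggregation (Bonawitz et al., 2017). Here the unknown population mean plays the part of the random mask.

## 7 Discussion and conclusion

With unrestricted noise covariances, stable model sharing contains every strict hedonic coalition-formation problem, whichever efficient aggregator is used. Unless P = NP, no polynomial-time test of the covariances separates the two cases of Corollary 3.5. A general guarantee against group departures must restrict the covariances, tolerate inefficient actions or profitable deviations, or give up the common model.

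**Claim boundary.** The constructions are worst cases. They use widely separated noise levels and a dimension that grows with the required confidence, and they do not measure how often real federations are unstable. The 5% margin uses correlated noise and is not claimed to be optimal. Theorem 5.1 concerns partitions fixed before the data. Our rule-independent results use group departures. Whether some efficient rule always prevents accepted unilateral moves remains open.

## REFERENCES

Anonymous. FedBHG: Bayesian coalition stability in federated learning. Under review at ICLR, 2027.

J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In *CRYPTO*, 1988.

A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior*, 38(2):201–230, 2002.

K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. In *ACM CCS*, 2017.

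B. R. Chaudhury, L. Li, M. Kang, B. Li, and R. Mehta. Fairness in federated learning via core-stability. In *NeurIPS*, 2022.

G. Debreu. Excess demand functions. *Journal of Mathematical Economics*, 1(1):15–21, 1974.

K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. In *AAAI*, 2021a.

K. Donahue and J. Kleinberg. Optimality and stability in federated learning: A game-theoretic approach. In *NeurIPS*, 2021b.

B. Dutta and J. Massó. Stability of matchings when individuals have preferences over colleagues. *Journal of Economic Theory*, 75(2):464–475, 1997.

J. Farrell and S. Scotchmer. Partnerships. *Quarterly Journal of Economics*, 103(2):279–297, 1988.

D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1):9–15, 1962.

O. Gallo and E. Inarra. Rationing rules and stable coalition structures. *Theoretical Economics*, 13:933–950, 2018.

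C. Hasan. Stable and budget-feasible coalition formation for clustered federated learning: A hedonic potential-game approach. arXiv:2607.26788, 2026.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5):1302–1338, 2000.

D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21(4):608–610, 1953.

C. Ng and D. S. Hirschberg. Three-dimensional stable matching problems. *SIAM Journal on Discrete Mathematics*, 4(2):245–252, 1991.

M. Pycia. Stability and preference alignment in matching and coalition formation. *Econometrica*, 80(1):323–362, 2012.

G. K. Robinson. That BLUP is a good thing: The estimation of random effects. *Statistical Science*, 6(1):15–32, 1991.

## A Proof of the Replication Lemma

We use Laurent & Massart (2000, Lemma 1). For independent standard Gaussians $G_k$, weights $w_k\ge0$ and $t>0$,

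$$\Pr\Big(\Big|\sum_kw_k(G_k^2-1)\Big|>2\|w\|_2\sqrt t+2\|w\|_\infty t\Big)\le2e^{-t}.$$

Fix $i\in C\subseteq J$. In one copy of the hierarchy, define

$$\chi(\lambda)=\sum_{j\in C}\lambda_j\big(m_j(C)-m_i(J)\big),\qquad\lambda\in\mathbb R^C.$$

This is a centered Gaussian contrast of $Y_J$, linear in $\lambda$. Let $Q(\lambda)=\mathbb E\|\chi(\lambda)\|^2$, and let $\widehat Q(\lambda)$ be the average of $\|\chi(\lambda)\|^2$ over the $r$ copies. For $\lambda\in\Delta(C)$, the independence in (3) gives

$$\rho_i(C,\lambda)=Q(\lambda)+V_i(J),\qquad r^{-1}R_i(a_{C,\lambda}\mid J)=\widehat Q(\lambda)+V_i(J),$$

where $V_i(J)$ refers to one copy. It suffices to prove $|\widehat Q-Q|\le\zeta Q$ on $\mathbb R^C$.

If $Q(\lambda)=1$, then $\widehat Q(\lambda)$ has the law of $\sum_kw_kG_k^2$, with $\sum_kw_k=1$ and $0\le w_k\le1/r$. For $s\in(0,1)$, taking $t=rs^2/16$ yields

$$\Pr\big(|\widehat Q(\lambda)-1|>s\big)\le2e^{-rs^2/16}.$$

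Almost surely, $\chi$ vanishes on $\ker Q$. Choose a $Q$-orthonormal basis $(v_k)$ of a complement. Apply the bound with $s=\zeta/M$ to the at most $M^2$ vectors $v_k$ and $(v_k\pm v_l)/\sqrt2$, $k<l$. By polarization, every matrix entry of $\widehat Q-Q$ in this basis has absolute value at most $s$. Its operator norm is then at most $\zeta$.

For realized losses, repeat the argument with $\theta_i$ in place of $m_i(J)$ and zero in place of $V_i(J)$. There are at most $2M3^M$ quadratic forms in total. The failure probability is at most

$$4M^33^M\exp\big(-r\zeta^2/(16M^2)\big)\le\eta.\qquad\square$$

## B Proof of the Masking Lemma

Constants in this proof depend on the readings but not on $\varepsilon\in(0,1)$.

**The hierarchy.** Let $H_e$ be the zero-sum subspace of $\mathbb R^{E_e}$. Client $i$ has a parameter $\phi_i=(t_i,\nu_i)\in\mathbb R\oplus\bigoplus_eH_e$, with covariance $\operatorname{diag}(1,\varepsilon I)$ around the population mean. Write $\nu_i(e,i)$ for entry $i$ of block $e$ of $\nu_i$. The client observes

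$$U_{e,i}=\beta_i^et_i+\nu_i(e,i)+\xi_{e,i}+\sqrt\varepsilon\,G_{e,i}\quad(i\in E_e),\qquad O_i=\phi_i+\varepsilon^{-1/2}G_i,$$

where the $G$'s are independent standard Gaussians of the appropriate dimensions.

This linear experiment has full column rank and positive-definite noise. Its generalized least-squares estimate is sufficient, and equals $\phi_i$ plus independent Gaussian noise with positive-definite covariance. Set $\theta_i=(t_i,\varepsilon\nu_i)$, and let $Y_i$ be the estimate rescaled in the same way. This is a hierarchy of the form (1), with $\operatorname{tr}\Sigma=1+O(\varepsilon^3)$.

**Unbiased statistics.** Fix $C$. Let $\mathcal U_C$ be the affine space of statistics

$$\ell=\sum_{i\in C}\Big(\sum_{e:\,i\in E_e}c_{e,i}U_{e,i}+\langle w_i,O_i\rangle\Big)$$

whose expectation is the first coordinate of $\mu$ for every $\mu$. It contains the first coordinate $\ell_j$ of $m_j(C)$.

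The difference of two such statistics is a contrast of $Y_C$ plus a linear function of the least-squares residuals. Those residuals are independent of $(\theta,Y)$. By (3), $\ell_j$ is therefore the $L^2$ projection of $t_j$ onto $\mathcal U_C$. Below, $\|\cdot\|_{L^2}$ is computed at $\mu=0$.

Put $w=\sum_{i\in C}w_i$ and $\kappa^2=\sum_{i\in C}\|w_i\|^2$. Extend $c_e=(c_{e,i})_{i\in E_e}$ by zero outside $C$, and let $\bar c_e$ be its average entry. Unbiasedness says

$$c_e=\bar c_e\mathbf 1-w^{(e)}\quad\text{for each }e,\qquad\sum_e\langle c_e,\beta^e\rangle+w^{(0)}=1,$$

where $w^{(0)}$ and $w^{(e)}$ are the blocks of $w$. If $E_e\not\subseteq C$, one entry of $c_e$ is zero, so $\bar c_e=O(\kappa)$. Since each $\beta^e$ sums to one,

$$c_{e,i}=\bar c_e\mathbf 1_{E_e\subseteq C}+O(\kappa),\qquad\sum_{e:\,E_e\subseteq C}\bar c_e=1+O(\kappa). \tag{9}$$

Let $\ell^0=\sum_{e,i}c_{e,i}(\beta_i^et_i+\xi_{e,i})+\sum_{i\in C}w_i^{(0)}t_i$. The remainder $\ell-\ell^0$ is independent of $(t,\xi)$ and includes the noise of the $O_i$. Hence

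$$\|\ell-t_j\|_{L^2}^2\ge\|\ell^0-t_j\|_{L^2}^2+\kappa^2/\varepsilon. \tag{10}$$

**Groups with no reading.** If $\mathcal Z_C=\emptyset$, then (9) bounds $\kappa$ below by a positive constant. Every $\sum_j\lambda_j\ell_j$ belongs to $\mathcal U_C$. By (10), all risks tend to infinity uniformly in $\lambda$.

**Groups with a reading.** Otherwise, (9) places $\ell^0$ within $K_0\kappa$ of $\mathcal Z_C$ for a constant $K_0$. By Cauchy–Schwarz and (10), every $\ell\in\mathcal U_C$ satisfies

$$\|z_j(C)-t_j\|_{L^2}\le\|\ell^0-t_j\|_{L^2}+K_0\kappa\le\sqrt{1+K_0^2\varepsilon}\;\|\ell-t_j\|_{L^2}. \tag{11}$$

Write $z_j(C)=\sum_{E_e\subseteq C}\alpha_eZ_e$ with $\sum_e\alpha_e=1$. The statistic $\ell_j^*=\sum_e\alpha_e\sum_{i\in E_e}U_{e,i}$ belongs to $\mathcal U_C$, because the population masks sum to zero. It satisfies $\|\ell_j^*-z_j(C)\|_{L^2}^2=O(\varepsilon)$. Pythagoras and (11) now give

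$$\|\ell_j^*-\ell_j\|_{L^2}^2=\|\ell_j^*-t_j\|_{L^2}^2-\|\ell_j-t_j\|_{L^2}^2\longrightarrow0.$$

Thus $\ell_j\to z_j(C)$ in $L^2$ for every $j\in C$. The first-coordinate risks converge as claimed, uniformly in $\lambda$.

**The remaining coordinates.** By the same projection property, the posterior mean of $\nu_j$ has mean squared error no larger than that of the corresponding block of $O_j$. This is $O(1/\varepsilon)$. Also $\mathbb E\|\nu_j-\nu_i\|^2=O(\varepsilon)$. These coordinates enter $\theta_i$ multiplied by $\varepsilon$. By convexity, their contribution to $\rho_i(C,\lambda)$ is $O(\varepsilon)$, uniformly in $\lambda$. □
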